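\documentclass[10pt,conference]{IEEEtran}
\usepackage{cite,amssymb,amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\boldl{{\boldsymbol l}}
\def\L{{\mathcal L}_n}
\def\lg{\log_2}

\begin{document}
\title{Siege Unseen --- Source Coding for a\\ Memoryless Window of Unknown Mean}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Baer's siege problem, a message from a known source must be sent
before a channel closes at a memoryless random time. The best binary
prefix code maximizes $\sum_{i=1}^n p(i)\theta^{l(i)}$, where
$\theta\in(0,1)$ is the probability that the channel lasts one more
bit. Finding this code requires knowing $\theta$. We ask how much of
the chance of success is lost when one code must serve for every
$\theta$. For the worst $n$-symbol source, the best such code loses a
factor of
$$(1+o(1))\sqrt{\frac{2\ln n}{\pi\ln\ln n}}.$$
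Knowing that $\theta>\theta_0$, for any fixed $\theta_0\in(0,1/2]$,
asymptotically halves this factor. For fixed $\theta_0\in(1/2,1)$, the
factor has order $(\ln n/\ln\ln n)^{\frac12\lg(1/\theta_0)}$. The upper
bounds hold for all finite sources whose likeliest symbol has
probability at least $1/n$. In contrast, a window of arbitrary unknown
distribution costs a factor asymptotic to $\lg n$. Results for
randomized codes, Campbell's penalty, and alphabetic codes are also
given.
\end{abstract}

\section{Introduction}

R\'enyi told of a besieged commander who had to learn a vital fact from
a scout able to signal only ``yes'' or ``no.'' Baer \cite{Baer}
observed that such a commander should maximize the probability of
finishing the questioning before the fortress falls. If the fall is
memoryless, each question being survived with probability $\theta$,
then a variant of Huffman's algorithm \cite{HKT,Park,Humb} finds the
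best questions. Their chance of success is governed by R\'enyi entropy
\cite{Camp,Baer,Baer11}.

All of this takes $\theta$ as given. A commander may well know which
messages are likely, but a fortress falls only once, so there is little
opportunity to estimate $\theta$. Ignoring it can be expensive. Suppose
that one symbol has probability $2^{-m}$ and the other $n-1=4^m-2^m$
have probability $4^{-m}$. At $\theta=1/2$, the ordinary Huffman code
succeeds with probability below $2\cdot4^{-m}$, while giving the
likeliest symbol one bit achieves at least $2^{-m-1}$. The loss exceeds
a factor of $\sqrt n/4$.

We ask how close a single code can come to the optimum for all $\theta$
at once. Coding by rank, in the manner of \cite{Wyn,Eli,Ari}, limits
the loss to $O(\log n)$ without using memorylessness. We show that the
true worst-case loss is slightly less than the square root of this, and
we find its leading constant. To our knowledge the question has not
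been considered before. The closest work, by Sundaresan \cite{Sun},
fixes the exponential objective and leaves the source uncertain.

Section~\ref{formal} defines the problem and states the main theorem.
Section~\ref{round} shows how to pass from real to integer lengths
without affecting the leading constant. Section~\ref{upper} proves the
upper bounds and gives a procedure attaining them, and
Section~\ref{lower} proves them tight using a source built from the
Poisson distribution. Sections~\ref{related} and~\ref{alpha} treat
variants, and Section~\ref{conclusion} discusses related work and what
remains open.

\section{Formalizing the Problem}
\label{formal}

The source has probabilities $p(1)\ge\cdots\ge p(n)\ge0$, where
$n\ge2$. A code is identified with its length vector $\boldl$, a member
of the set $\L$ of positive integer vectors with Kraft sum
$\sum_i2^{-l(i)}\le1$. The window admits $T$ bits, where $T$ is
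independent of the message and $P(T\ge t)=\theta^t$. The probability of
success and its optimum are
$$S_\theta(\boldl)\triangleq\sum_{i=1}^np(i)\theta^{l(i)},\qquad
S^*_\theta\triangleq\max_{\boldl\in\L}S_\theta(\boldl).$$
If all we know is that $\theta>\theta_0$, the {\it price of ignorance}
is
$$R_n(\theta_0)\triangleq\sup_p\,\inf_{\boldl\in\L}\,
\sup_{\theta_0<\theta<1}\frac{S^*_\theta}{S_\theta(\boldl)}.$$
The code may depend on $p$ and $\theta_0$, and $\theta_0=0$ means that
nothing is known about $\theta$. Let
$$\rho(x)\triangleq\sqrt{\frac{x}{2\pi\ln x}},\qquad
\rho_n\triangleq\rho(\ln n).$$

\begin{theorem}
\label{main}
For fixed $\theta_0$, as $n\to\infty$,
$$R_n(\theta_0)=\begin{cases}
(2+o(1))\rho_n,&\theta_0=0,\\
(1+o(1))\rho_n,&0<\theta_0\le1/2,\\
\Theta\bigl(\rho_n^{\lg(1/\theta_0)}\bigr),&1/2<\theta_0<1.
\end{cases}$$
The same holds if the supremum is taken over all finite sources, of any
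size, with $p(1)\ge1/n$.
\end{theorem}

The proof occupies the next three sections. We first collect some
elementary facts. If $\theta\le1/2$, then
$\theta^l\le2\theta\cdot2^{-l}$ for $l\ge1$, so
\begin{equation}
\theta p(1)\le S^*_\theta\le2\theta p(1).
\label{small}
\end{equation}
For $\theta\ge1/2$, we use throughout the parameter
$$\gamma\triangleq\lg(2\theta)\in[0,1),$$
and, for a nonnegative vector $q$, define
$$V_\gamma(q)\triangleq\sum_ip(i)q(i)^{1-\gamma}.$$
Thus $S_\theta(\boldl)=V_\gamma(q)$ when $q(i)=2^{-l(i)}$.

For $0<\gamma\le1$, let
$$U(\gamma)\triangleq\Bigl(\sum_ip(i)^{1/\gamma}\Bigr)^\gamma,\quad
P_\gamma(i)\triangleq\Bigl(\frac{p(i)}{U(\gamma)}\Bigr)^{1/\gamma},$$
with $U(0)=p(1)$ by continuity. Each $P_\gamma$ is a probability
distribution, called a {\it tilt} of $p$. Write $h(\gamma)$ for its
Shannon entropy and $D$ for relative entropy, both in nats. Sums
involving logarithms or ratios run over the support of $p$. We have
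\begin{equation}
\frac{V_\gamma(q)}{U(\gamma)}=\sum_iP_\gamma(i)^\gamma q(i)^{1-\gamma},
\label{affinity}
\end{equation}
so H\"older's inequality gives $S^*_\theta\le U(\gamma)$. This is
Campbell's bound \cite{Camp}, since $U(\gamma)=\theta^{H_\alpha(p)}$
for the R\'enyi entropy, in bits, of order $\alpha=1/\gamma$.

From $\ln p(i)=\ln U(\gamma)+\gamma\ln P_\gamma(i)$ we get
$$\gamma D(P_\delta\|P_\gamma)
=\ln\frac{U(\gamma)}{U(\delta)}-(\gamma-\delta)h(\delta).$$
Adding the same identity with $\gamma$ and $\delta$ exchanged,
\begin{multline}
\gamma D(P_\delta\|P_\gamma)+\delta D(P_\gamma\|P_\delta)\\
=(\gamma-\delta)\bigl(h(\gamma)-h(\delta)\bigr).
\label{sym}
\end{multline}
In particular, $h$ is nondecreasing. Finally, differentiation gives
$(\ln U)'=h$, and $U(1)=1$, so
\begin{equation}
\int_0^1h(\gamma)\,d\gamma=\ln\frac1{p(1)}.
\label{area}
\end{equation}

\section{Rounding for All Parameters at Once}
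\label{round}

Rounding each real length $-\lg q(i)$ upward can multiply the
probability of success by nearly $\theta$. The decisive values of
$\theta$ turn out to lie just above $1/2$, so this could cost a factor
of two. The following rounding instead retains a fraction
$2^{-\gamma}=1/(2\theta)$, which is close to $1$ for those values. Let
$$\|q\|\triangleq\sum_iq(i)+2\max_iq(i).$$

\begin{lemma}
\label{rounding}
For every nonzero $q\ge0$ with $\|q\|\le1$, there is an $\boldl\in\L$
with Kraft sum at most $\|q\|$ such that
$S_\theta(\boldl)\ge2^{-\gamma}V_\gamma(q)$ for all
$\theta\in[1/2,1)$.
\end{lemma}

\begin{IEEEproof}
Consider a nonempty group $G_k=\{i:2^{-k-1}<q(i)\le2^{-k}\}$. Give its
symbols length $k+1$. Then shorten them to length $k$, likeliest first,
until their Kraft sum first reaches or exceeds $\sum_{G_k}q(i)$. The
overshoot is less than $2^{-k-1}$.

Let $u(i)=2^{-l(i)}$, and let $p^*$ be the probability of the last
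symbol shortened. Then $(p(i)-p^*)(u(i)-q(i))\ge0$ on $G_k$, so
$$\sum_{G_k}p(i)(u(i)-q(i))\ge p^*\sum_{G_k}(u(i)-q(i))\ge0.$$
Since $u(i)\le2^{-k}<2q(i)$ on $G_k$, it follows that
\begin{align*}
\sum_{G_k}p(i)u(i)^{1-\gamma}
&\ge2^{k\gamma}\sum_{G_k}p(i)q(i)\\
&\ge2^{-\gamma}\sum_{G_k}p(i)q(i)^{1-\gamma}.
\end{align*}
Summing over $k$ gives the bound on $S_\theta$. If $G_{k_0}$ is the
first nonempty group, the total overshoot is less than
$2^{-k_0}<2\max_iq(i)$. The strict inequality leaves room for long
codewords for the symbols with $q(i)=0$.
\end{IEEEproof}

\section{Bounds on the Price of Ignorance}
\label{upper}

We now find a vector $q$ that competes with Campbell's bound over a
whole range of $\gamma$.

\begin{theorem}
\label{real}
There is a function $B(N)$, with $B(N)\le(1+o(1))\rho(N)$ as
$N\to\infty$, having the following property. If $N>0$,
$p(1)\ge e^{-N}$, and $\gamma_0\in[0,1)$, then some $q\ge0$ with
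$\|q\|\le1$ satisfies
\begin{equation}
2^{-\gamma}V_\gamma(q)\ge
\frac{U(\gamma)}{4^{\gamma_0}B(N)^{1-\gamma_0}+4}
\label{goal}
\end{equation}
for all $\gamma\in[\gamma_0,1)$.
\end{theorem}

We will take a mixture of tilts that puts weight only on the parameters
it serves worst. By (\ref{sym}), two tilts help one another when their
points on the graph of $h$ span a rectangle of small area, and
(\ref{area}) limits the area available. The next lemma, an energy
estimate of the kind usual in potential theory, is the source of the
constant $2\pi$.

\begin{lemma}
\label{energy}
Let finitely many points $(x_j,y_j)$ lie in an axis-parallel rectangle
of area $a$, and let weights $\mu_j\ge0$ have sum $W$. Then
$$\sum_{j,k}\mu_j\mu_ke^{-(x_j-x_k)(y_j-y_k)/2}
\ge\frac{W^2}{2+\sqrt{a/(2\pi)}}.$$
\end{lemma}

\begin{IEEEproof}
If $a=0$, the left side is $W^2$. Otherwise, translate and rescale the
axes by reciprocal factors so that the rectangle is $[0,c]^2$, where
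$c=\sqrt a$. With $z_j=(x_j+y_j)/2\in[0,c]$, we have
$(x_j-x_k)(y_j-y_k)\le(z_j-z_k)^2$. The left side is therefore at least
$\langle\mu,\mu\rangle$, where $\mu$ has mass $\mu_j$ at $z_j$ and
$$\langle\mu,\nu\rangle\triangleq
\iint e^{-(z-z')^2/2}\,d\mu(z)\,d\nu(z').$$
This form is positive semidefinite because the Gaussian has a positive
Fourier transform.

Let $\nu$ have density $1/\sqrt{2\pi}$ on $[0,c]$ and an atom of mass
$1/2$ at each endpoint. For $z\in[0,c]$,
$$\int e^{-(z-z')^2/2}\,d\nu(z')=1+g(z)+g(c-z),$$
where $g(z)=\frac12e^{-z^2/2}-Q(z)$ and $Q$ is the standard normal
tail. The bound $Q(z)\le\frac12e^{-z^2/2}$ for $z\ge0$ gives $g\ge0$,
so $\langle\mu,\nu\rangle\ge W$. Also, $g(0)=0$ and
$g(z)\le\frac12e^{-z^2/2}$ give $\int g\,d\nu\le\frac14+\frac14$. By
symmetry, then, $\langle\nu,\nu\rangle\le2+c/\sqrt{2\pi}$. The lemma
follows from
$\langle\mu,\nu\rangle^2\le\langle\mu,\mu\rangle\langle\nu,\nu\rangle$.
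\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{real}]
For each $\gamma$, (\ref{goal}) defines a closed subset of the compact
set $\{q\ge0:\|q\|\le1\}$. It thus suffices to satisfy (\ref{goal}) at
any finitely many points $\gamma_1,\gamma_2,\ldots$ of $(\gamma_0,1)$.
The endpoint $\gamma_0$ follows by continuity. Write
$P_j=P_{\gamma_j}$ and $h_j=h(\gamma_j)$.

{\it Choosing the mixture.} For a probability vector $\mu$ on these
points, let
$$q=\sum_j\mu_jP_j,\quad
r_j=\frac{2^{-\gamma_j}V_{\gamma_j}(q)}{U(\gamma_j)},\quad
r=\sum_j\mu_jr_j.$$
Following Nash \cite{Nash}, put $d_j=\max(0,r-r_j)$ and take a Brouwer
fixed point of the continuous map
$\mu_j\mapsto(\mu_j+d_j)/(1+\sum_kd_k)$. There $d_j=\mu_j\sum_kd_k$ for
all $j$. Some $j$ with $\mu_j>0$ has $r_j\ge r$, which forces
$\sum_kd_k=0$. Hence $r_j\ge r$ for all $j$, with equality whenever
$\mu_j>0$.

For $\mu_k>0$, (\ref{affinity}) now gives
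\begin{equation}
2r\ge\sum_iP_k(i)^{\gamma_k}q(i)^{1-\gamma_k}.
\label{own}
\end{equation}
For each $i$, some such $k$ has $P_k(i)\ge q(i)$, so $q(i)\le2r$. The
vector $q'=q/(1+4r)$ therefore has $\|q'\|\le1$, and, for all $j$,
$$2^{-\gamma_j}V_{\gamma_j}(q')\ge\frac{U(\gamma_j)}{1/r+4}.$$
It remains to show that $1/r\le4^{\gamma_0}B(N)^{1-\gamma_0}$. Our
$B(N)$ will be at least $4$, so assume that $r<1/4$, and define the
positive numbers
$$\sigma=\ln\frac1{4r},\qquad\tau=\frac{\sigma}{1-\gamma_0}.$$
Then $1/r=4^{\gamma_0}(4e^\tau)^{1-\gamma_0}$, and we must bound
$4e^\tau$.

{\it Two uses of Jensen's inequality.} Let $D_k=D(P_k\|q)$. The right
side of (\ref{own}) is at least $e^{-(1-\gamma_k)D_k}$. Thus, for
$\mu_k>0$,
\begin{equation}
D_k-\ln2\ge\frac{\ln(1/(2r))}{1-\gamma_k}-\ln2
\ge\frac{\sigma}{1-\gamma_k}.
\label{far}
\end{equation}
Next, let $A_{jk}=e^{-\gamma_jD(P_k\|P_j)}$. For $\mu_j>0$,
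\begin{align}
r&=2^{-\gamma_j}\sum_k\mu_k\sum_iP_k(i)
\Bigl(\frac{P_j(i)}{q(i)}\Bigr)^{\gamma_j}\nonumber\\
&\ge\sum_k\mu_kA_{jk}\,e^{\gamma_j(D_k-\ln2)}.
\label{help}
\end{align}

{\it Bounding the weight of a slice.} Fix $\epsilon>0$. For
$m=0,1,\ldots$, define $\beta_m$ by $\sigma/\beta_m=\tau+m\epsilon$.
Then $\beta_0=1-\gamma_0$ and $\beta_m$ decreases to $0$, so the slices
$$I_m=\{j:\mu_j>0,\ \beta_{m+1}<1-\gamma_j\le\beta_m\}$$
partition the support of $\mu$. Let $W_m=\sum_{I_m}\mu_j$ and
$\Delta_m=\max_{I_m}h_j-\min_{I_m}h_j$, both taken as $0$ for an empty
slice. For $j,k\in I_m$, (\ref{far}) gives
$$\gamma_j(D_k-\ln2)\ge(1-\beta_m)\frac{\sigma}{\beta_m}
=\tau+m\epsilon-\sigma.$$
Since $re^\sigma=1/4$, (\ref{help}) implies
$$\sum_{k\in I_m}\mu_kA_{jk}\le\tfrac14e^{-\tau-m\epsilon}
\qquad(j\in I_m).$$
Multiply by $\mu_j$ and sum over $j\in I_m$. By (\ref{sym}),
$$\frac{A_{jk}+A_{kj}}2\ge\sqrt{A_{jk}A_{kj}}
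=e^{-(\gamma_j-\gamma_k)(h_j-h_k)/2},$$
so Lemma~\ref{energy}, with area $a_m=(\beta_m-\beta_{m+1})\Delta_m$,
yields
\begin{equation}
4e^\tau W_m\le e^{-m\epsilon}\Bigl(2+\sqrt{a_m/(2\pi)}\Bigr).
\label{slice}
\end{equation}

{\it Adding the slices.} Because $h$ is nonnegative and nondecreasing,
the rectangles
$$[1-\beta_{m+1},1]\times[\min_{I_m}h_j,\max_{I_m}h_j]$$
of the nonempty slices have disjoint interiors and lie under the graph
of $h$. By (\ref{area}), $\sum_m\beta_{m+1}\Delta_m\le N$. Moreover,
$$\beta_m-\beta_{m+1}=\frac\epsilon\sigma\beta_m\beta_{m+1}
\le\frac\epsilon\tau\beta_{m+1},$$
so $\sum_ma_m\le\epsilon N/\tau$. Summing (\ref{slice}), and using
$\sum_mW_m=1$ and the Cauchy--Schwarz inequality, we obtain
\begin{equation}
4e^\tau\le\frac2{1-e^{-\epsilon}}
+\sqrt{\frac{\epsilon}{1-e^{-2\epsilon}}\cdot\frac N{2\pi\tau}}.
\label{key}
\end{equation}

Define $B(N)$ as the supremum of $4e^\tau$ over those $\tau>0$ that
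satisfy (\ref{key}) for every $\epsilon>0$. All sufficiently small
$\tau$ qualify and large ones do not, so $4\le B(N)<\infty$. If a
qualifying $\tau$ has $4e^\tau\ge\rho(N)$, then
$\tau\ge(\frac12-o(1))\ln N$. For fixed $\epsilon$, (\ref{key}) then
gives
$$4e^\tau\le(1+o(1))\sqrt{\frac{2\epsilon}{1-e^{-2\epsilon}}}\,\rho(N).$$
Letting $N\to\infty$ and then $\epsilon\to0$ shows that
$\limsup B(N)/\rho(N)\le1$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of the upper bounds in Theorem~\ref{main}]
Assume only that $p(1)\ge1/n$, as holds for every $n$-symbol source.
Take $q$ from Theorem~\ref{real} with $N=\ln n$ and
$\gamma_0=\lg\max(1,2\theta_0)$, and let $F$ be the denominator in
(\ref{goal}). For an integer $d\ge1$, apply Lemma~\ref{rounding} to
$(1-2^{-d})q$, and then replace $l(1)$ by $\min(l(1),d)$. The Kraft sum
is at most $1$. By Campbell's bound and (\ref{small}),
$$\frac{S^*_\theta}{S_\theta(\boldl)}\le\begin{cases}
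F/(1-2^{-d}),&\theta\ge\max(\theta_0,1/2),\\
2\theta^{1-d},&\theta\le1/2.\end{cases}$$
Taking $d=1$ proves the first and third cases, since
$1-\gamma_0=\lg(1/\theta_0)$ in the third. In the second case,
$2\theta^{1-d}\le2\theta_0^{1-d}$ is bounded independently of $n$. The
ratio is thus at most $(1+o(1))\rho_n/(1-2^{-d})$ for every fixed $d$,
which suffices.
\end{IEEEproof}

The fixed point is needed only for the analysis. For an $n$-symbol
source, a code meeting these bounds can be found by convex programming.

\begin{center}
{\bf Procedure for Coding without Knowing $\theta$}
\end{center}
\begin{enumerate}
\item Form the grid of points $\gamma_0+j/\lceil\ln^2n\rceil<1$, for
$j=0,1,\ldots$.
\item Over $q\ge0$ with $\|q\|\le1$, maximize the minimum on this grid
of $2^{-\gamma}V_\gamma(q)/U(\gamma)$. This objective is concave in
$q$.
\item Round $(1-2^{-d})q$ as in Lemma~\ref{rounding}, and shorten the
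first codeword to at most $d$ bits. If $0<\theta_0\le1/2$, let $d$ grow
with $n$ slowly enough that $\theta_0^{-d}=o(\rho_n)$. Otherwise use
$d=1$.
\end{enumerate}

Using a grid loses only a factor of $1+o(1)$, because $V_\gamma(q)$ is
nondecreasing in $\gamma$ and $\ln(2^\gamma U(\gamma))$ has derivative
at most $\ln(2n)$.

\section{Tightness of the Bounds}
\label{lower}

For $\theta_0\le1/2$, an asymptotically worst source is easy to
describe. Draw $k$ from a Poisson distribution of mean $1$, conditioned
on $k\le M$. Then draw a uniformly random string of length $M-k$ over
$M$ letters. We analyze a slight generalization, which also covers
$\theta_0>1/2$ and is used again in Section~\ref{related}.

Fix $\gamma_0\in[0,1)$ and integers $b,M\ge2$. For $k=0,\ldots,M$,
class $k$ has $n_k=b^{M-k}$ symbols, each of probability
$$w_k\propto n_k^{-\gamma_0}M^k/k!\,.$$
There are fewer than $2b^M$ such symbols, and any further symbols have
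probability zero. For $\gamma\in(\gamma_0,1)$, put
$$\lambda=Mb^{\gamma_0-\gamma},\qquad
f_\lambda(k)=e^{-\lambda}\lambda^k/k!\,.$$
Then $w_kn_k^\gamma=Cf_\lambda(k)$, where $C$ depends on $\gamma$ but
not on $k$. Not knowing $\theta$ thus amounts to not knowing the mean
of a Poisson distribution over the classes.

Let a code give class $k$ the Kraft sum $s_k$. Concavity within each
class, followed by $x^{1-\gamma}\le\gamma+x$ at $x=Ms_k$, gives
\begin{align}
S_\theta(\boldl)&\le C\sum_kf_\lambda(k)s_k^{1-\gamma}\nonumber\\
&\le CM^{\gamma-1}\Bigl(\gamma+M\sum_kf_\lambda(k)s_k\Bigr).
\label{any}
\end{align}
Since $\int_0^\infty f_\lambda(k)\,d\lambda=1$ for every $k$,
\begin{equation}
\int_0^\infty\sum_kf_\lambda(k)s_k\,d\lambda
=\sum_ks_k\triangleq K\le1.
\label{average}
\end{equation}

A designer who knows $\theta$ can concentrate on the classes near
$\lambda$. Fix $\epsilon\in(0,1/2)$ and suppose that
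$\epsilon M\le\lambda\le(1-\epsilon)M$. All error terms below are
uniform over this range as $M\to\infty$. Take the
$J=\lceil\epsilon\sqrt M\rceil$ consecutive classes starting at
$\lceil\lambda\rceil$. For each of them, Stirling's formula gives
$$f_\lambda(k)=(1+o(1))
\frac{e^{-(k-\lambda)^2/(2\lambda)}}{\sqrt{2\pi\lambda}}
\ge(1-o(1))\frac{e^{-\epsilon/2}}{\sqrt{2\pi\lambda}}.$$
Set $q(i)=1/((J+2)n_k)$ on these classes and $q(i)=0$ elsewhere. Then
$\|q\|\le1$, so Lemma~\ref{rounding} shows that
\begin{equation}
S^*_\theta\ge(1-o(1))\,C\,
\frac{(\epsilon/2)^\gamma e^{-\epsilon/2}M^{\gamma/2}}
{\sqrt{2\pi\lambda}}.
\label{best}
\end{equation}

\begin{IEEEproof}[Proof of the lower bounds in Theorem~\ref{main}]
Again let $\gamma_0=\lg\max(1,2\theta_0)$. Take $b=M$, with $M$ the
largest integer such that $2M^M\le n$. Then $M\sim\ln n/\ln\ln n$ and
$\sqrt{M/(2\pi)}\sim\rho_n$. Each
$\lambda\in[\epsilon M,(1-\epsilon)M]$ corresponds to a $\gamma$ with
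$$0<\gamma-\gamma_0\le\frac{\ln(1/\epsilon)}{\ln M}=o(1),$$
and hence, for large $n$, to a $\theta\in(\theta_0,1)$.

Given any code, (\ref{average}) supplies such a $\lambda$ with
$M\sum_kf_\lambda(k)s_k\le K/(1-2\epsilon)$. Dividing (\ref{any}) by
(\ref{best}) and using $\lambda=M^{1+\gamma_0-\gamma}$, we find
\begin{equation}
\frac{S_\theta(\boldl)}{S^*_\theta}\le
\frac{\sqrt{2\pi}\,e^{\epsilon/2}(2/\epsilon)^{\gamma_0}}
{M^{(1-\gamma_0)/2}}
\Bigl(\gamma_0+\frac K{1-2\epsilon}+o(1)\Bigr).
\label{ratio}
\end{equation}
For $\gamma_0>0$, taking $\epsilon=1/4$ proves the third case. For
$\gamma_0=0$, letting $\epsilon\to0$ after $n\to\infty$ proves the
second.

Finally, let $\theta_0=0$. A code with no one-bit codeword has
$S_\theta(\boldl)\le\theta^2$, so by (\ref{small}) its ratio is
unbounded as $\theta\to0$. We may thus assume that some symbol has a
one-bit codeword. Its contribution to $S_\theta(\boldl)$ is at most
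$$\max_kw_k=w_M=Cf_\lambda(M)\le C(xe^{1-x})^M,$$
where $x=\lambda/M\le1-\epsilon$. This is $o(CM^{\gamma-1})$. The
remaining symbols obey (\ref{any}) and (\ref{average}) with $K\le1/2$.
Hence (\ref{ratio}) holds with $K\le1/2$, which doubles the lower
bound.
\end{IEEEproof}

\section{Related Problems}
\label{related}

The factor of two in Theorem~\ref{main} disappears if sender and
receiver can choose a code at random, independently of $T$ and the
message, with success averaged over the choice. The price for all
$\theta\in(0,1)$ is then $(1+o(1))\rho_n$. The lower bound persists
because the last expression in (\ref{any}) is affine in the $s_k$. For
the upper bound, use a code with $l(1)=1$ with probability $\epsilon$,
and otherwise the code for $\theta_0=1/2$. By (\ref{small}), the ratio
is at most the larger of $2/\epsilon$ and
$(1+o(1))\rho_n/(1-\epsilon)$.

A guarantee for every $\theta$ also extends, by averaging, to every
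mixture of memoryless windows. It does not extend to all windows.

\begin{theorem}
\label{arbitrary}
If one deterministic code must serve for every distribution of $T$
(independent of the message, with $P(T\ge1)>0$), the worst-case price
for $n$ symbols is $(1+o(1))\lg n$.
\end{theorem}

This is the rank coding argument of \cite{Wyn,Eli}, with attention to
the constant:

\begin{IEEEproof}
Let $m_t$ count the codewords of length at most $t$. If $m_1\ge1$, the
Kraft sum equals
\begin{equation}
\frac12+\sum_{t\ge1}(m_t-1)2^{-t-1}.
\label{kraft}
\end{equation}
Take $A=\lg n+3$, $l(1)=1$, and $l(i)=\lceil\lg(A(i-1))\rceil$ for
$i>1$. Then $m_t=\min(n,1+\lfloor2^t/A\rfloor)$. The terms of
(\ref{kraft}) with $2^t<A$ vanish. At most $\lg n+1$ terms have
$A\le2^t<nA$, each at most $1/(2A)$, and the rest total at most $1/A$.
Thus $\boldl\in\L$. Within $t\ge1$ bits, this code sends the
$m_t\ge\min(n,2^t)/A$ likeliest symbols, while no code sends more than
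$\min(n,2^t)$ symbols. Its ratio is at most $A$ for each constant $T$,
and so for every $T$.

Conversely, let $p$ be uniform, and let a code have ratio at most $A$
for each constant $T\ge1$. Then $m_1\ge1$, and
$m_t\ge(2^t-1)/A\ge2^t/A-1$ whenever $2^t\le n$. Keeping the terms with
$u\le t\le\lg n$ in (\ref{kraft}) gives
$$\frac12\ge\frac{\lg n-u}{2A}-2^{1-u}$$
for every integer $u\ge1$. Hence $A\ge(1-o(1))\lg n$.
\end{IEEEproof}

Returning to memoryless windows, we can also measure the loss in bits,
using Campbell's penalty $\log_\theta S_\theta(\boldl)$.

\begin{theorem}
\label{bits}
Over $n$-symbol sources,
$$\sup_p\inf_{\boldl\in\L}\sup_{0<\theta<1}
\log_\theta\frac{S_\theta(\boldl)}{S^*_\theta}
=\frac12\lg\ln n+O(1).$$
\end{theorem}

\begin{IEEEproof}
For the lower bound, use the source of Section~\ref{lower} with $b=2$,
$\gamma_0=0$, $M=\lfloor\lg n\rfloor-1$, and $\epsilon=0.1$. By
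(\ref{average}), some $\lambda\in[0.6M,0.9M]$ has
$M\sum_kf_\lambda(k)s_k\le4$, and there $0<\gamma<3/4$. Now (\ref{any})
and (\ref{best}) give
$S^*_\theta/S_\theta(\boldl)=\Omega(M^{(1-\gamma)/2})$. Take binary
logarithms and divide by $\lg(1/\theta)=1-\gamma$.

For the upper bound, let $N=\ln n\ge16$. The increasing function
$\gamma\sqrt N+h(\gamma)/\sqrt N$ maps $(0,1)$ into $(0,2\sqrt N)$.
Choose one parameter for each value of its integer part, and let $q$ be
the average of the resulting $J\le2\sqrt N+1$ tilts. Every
$\gamma\in(0,1)$ has a chosen $\delta$ with
$$|\gamma-\delta|\sqrt N+|h(\gamma)-h(\delta)|/\sqrt N\le1.$$
Thus $|\gamma-\delta|\le1/4$, and both sides of (\ref{sym}) are at most
$1/4$. By Jensen's inequality,
$-\ln\sum_iP_\gamma(i)^\gamma P_\delta(i)^{1-\gamma}$ is at most each of
$$\gamma D(P_\delta\|P_\gamma)\quad\mbox{and}\quad
(1-\gamma)D(P_\gamma\|P_\delta).$$
The first is at most $1-\gamma$ if $\gamma\le3/4$. Otherwise
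$\delta\ge1/2$, and the second is at most $1-\gamma$. Since
$q\ge P_\delta/J$, (\ref{affinity}) gives
$V_\gamma(q)\ge(eJ)^{\gamma-1}U(\gamma)$.

Set $l(1)=1$, and $l(i)=\lceil-\lg q(i)\rceil+1$ for the other symbols
of positive probability. This leaves room for any remaining symbols,
and $2^{-l(i)}\ge q(i)/4$ for all $i$. The loss is at most $\lg(4eJ)$
bits for $\theta>1/2$. By (\ref{small}), it is at most one bit for
$\theta\le1/2$.
\end{IEEEproof}

\section{Alphabetic Codes}
\label{alpha}

Suppose now that the symbols come in a prescribed order, not
necessarily that of their probabilities, and that codewords must follow
it lexicographically. Define $R_n^{\rm alpha}(\theta_0)$ by imposing
this on both the chosen code and its competitors. For $\theta_0>0$,
$$R_n(\theta_0)\le R_n^{\rm alpha}(\theta_0)\le R_n(\theta_0)/\theta_0,$$
so Theorem~\ref{main} gives the order of growth. The left inequality
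holds because a sorted source has, for each $\theta$, an optimal code
with sorted lengths, and this can be made alphabetic. The right one
follows by adding a bit to every codeword, since any lengths with Kraft
sum at most $1/2$ can be realized alphabetically \cite{Yeu}.

Total ignorance behaves differently: $R_n^{\rm alpha}(0)=\infty$ for
every $n\ge4$. Take $p=(\epsilon,0,1-\epsilon,0,\ldots,0)$. Only the
first or last symbol can have a one-bit codeword, so a bounded ratio as
$\theta\to0$ requires $l(1)=1$. This forces $l(3)\ge3$, and hence
$S_\theta(\boldl)\le\epsilon\theta+\theta^3$. Another alphabetic code
has $l(3)=2$. At $\theta=\sqrt\epsilon$, it is better by a factor of at
least $(1-\epsilon)/(2\sqrt\epsilon)$, which is unbounded as
$\epsilon\to0$.

\section{Related Work, Extensions, and Conclusion}
\label{conclusion}

Sundaresan \cite{Sun} characterizes minimax redundancy under Campbell's
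penalty, to within one bit, for a family of sources and a fixed
exponent. The quantity (\ref{affinity}) underlies the divergence used
there, and mixtures over the uncertainty set arise there as well. Here
the order of the divergence varies along with the tilt, and an error of
one bit would hide the constants in Theorem~\ref{main}. Goel and
Meyerson \cite{GM} study simultaneous approximation of all symmetric
concave profits by approximate majorization, and
Theorem~\ref{arbitrary} is in that spirit. The coefficient $1/2$ in
Theorem~\ref{bits} parallels the familiar cost of one unknown parameter
in universal coding \cite{Ris}, with $\ln n$ in place of the sample
size, although no product structure is assumed here.

For $\theta_0>1/2$ we have found only the order of $R_n(\theta_0)$. Its
leading constant, if one exists, remains open, as does the leading
constant for alphabetic codes. We have also made no attempt to optimize
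lower-order terms, which matter at practical alphabet sizes.

In summary, a commander who knows nothing about the window may have to
give up a factor of about $\lg n$ in the chance of survival. Knowing
only that the window is memoryless reduces this, asymptotically, to
$\sqrt{2\ln n/(\pi\ln\ln n)}$.

\end{document}
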